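# Pair co-occurrences determine word vectors in the large-vocabulary topic model

Claude

*Autonomous unpublished manuscript*

## Abstract

Word embeddings are commonly justified by a latent topic model in which log co-occurrence is approximately an inner product of word vectors. Known derivations of this approximation use sharply localized topics or isotropic word vectors. We show that the vectors can be recovered without it.

First, for an infinite vocabulary whose vectors are bounded and dense in some open set, the probabilities that two words come from a common topic determine all word vectors up to an affine map. The word frequencies and the topic distribution are unknown. The latter need only be non-lattice and have all exponential moments, and neither condition can be dropped. Second, for bounded topics, no finite set of principal components of the centered PMI matrix recovers even one coordinate. Third, in fixed dimension we give a polynomial-time algorithm for a finite corpus. It assumes bounded, slowly moving topics that do not concentrate near a hyperplane, and a vocabulary that fills a convex set. Its sampling error is nearly the inverse square root of the count of the rarest word, which is the optimal exponent. Counts at a second lag give Euclidean distances when the topic moves isotropically.

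## 1 Introduction

The linear structure of word embeddings is learned from little more than how often two words appear together. Hashimoto, Alvarez-Melis and Jaakkola [1] proposed to treat this as a recovery problem: words have true positions in a semantic space, and an embedding method should be judged by whether it finds them. Their most general model of text has a hidden topic that moves through this space and emits nearby words, each with its own unknown frequency.

Existing recovery guarantees for this model first show that log co-occurrence is almost bilinear. In [1] this happens as the emission width tends to zero. Arora et al. [2] obtain it for isotropic random word vectors. Factoring the pointwise mutual information (PMI) matrix [3] then returns the vectors. More recent work derives the geometry of embeddings from symmetries of the PMI matrix [4], or relates it to distances between context distributions [5]. These results leave open whether co-occurrences determine the latent vectors when the bilinear approximation fails.

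There is reason to expect that they do not. Nonparametric latent variable models are usually identified from three conditionally independent observations [6, 7]. Two are generally insufficient for topic models [8], unless there is further structure such as anchor words [9]. Linear identifiability of softmax models [10] starts from the conditional distribution of a word given its context vector, which is hidden here.

We give three results.

1. **Identifiability.** For a bounded vocabulary dense in an open set, and non-lattice topics with all exponential moments, pair co-occurrences determine the word vectors up to an affine map (Theorem 2). In particular they determine every parallelogram analogy.
2. **Inconsistency of factorization.** For bounded topics, spectral embedding of the centered PMI matrix never returns these vectors, in any finite dimension (Proposition 4).
3. **Recovery from text.** Under the quantitative conditions of Section 4, which include bounded and slowly moving topics, a spectral step and a few linear programs recover every vector at a nearly optimal rate (Theorem 6). The topic sequence need not be Markov, and the frequencies may follow Zipf's law.

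Complete proofs are in the supplement.

## 2 Word vectors and topic models

Each word $i$ has a vector $x_i\in\mathbb R^d$ and a weight $\alpha_i>0$, with $\sum_i\alpha_i=1$. Given topics $\theta_1,\theta_2,\dots\in\mathbb R^d$, the words $X_1,X_2,\dots$ of the text are independent, with
$$\mathbb P(X_t=i\mid\theta_t=\theta)=p_i(\theta)=\frac{\alpha_ie^{\langle x_i,\theta\rangle}}{Z(\theta)},\qquad Z(\theta)=\sum_j\alpha_je^{\langle x_j,\theta\rangle}.$$
The emission law of [1], proportional to $\alpha_i\exp(-|x_i-y|^2/\bar\sigma^2)$, has this form for every width $\bar\sigma$: put $\theta=2y/\bar\sigma^2$ and absorb $e^{-|x_i|^2/\bar\sigma^2}$ into the weight. Equal weights give the emission law of [2].

If the topic has law $\mu$, two words drawn from a common topic have joint law
$$C_{ij}=\int p_ip_j\,d\mu=\alpha_i\alpha_jL(x_i+x_j),\qquad L(s)=\int e^{\langle s,\theta\rangle}\nu(d\theta),\qquad \nu=Z^{-2}\mu.$$
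With $\Phi=\log L$,
$$\log C_{ij}=\log\alpha_i+\log\alpha_j+\Phi(x_i+x_j).\tag{1}$$
When $\nu$ is Gaussian, $\Phi$ is quadratic and (1) is the bilinear relation behind the usual algorithms. In general $\Phi$ is an unknown convex function. What remains is that the interaction depends only on the sum $x_i+x_j$, the same sufficiency property that underlies the Rasch model in psychometrics [11].

An invertible affine map of the word vectors can be absorbed into the topics. Recovery from $C$ is therefore possible at best up to such a map.

## 3 Recovering word vectors from exact co-occurrences

### 3.1 Identifiability

**Definition 1** (Regular model). *A model with a countable vocabulary is regular if:*

1. *the set $\{x_i\}$ is bounded and its closure has nonempty interior;*
2. *$\mu$ is non-lattice, meaning that no nonconstant affine function is integer-valued $\mu$-almost everywhere;*
3. *$\int e^{r|\theta|}d\mu<\infty$ for every $r$.*

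Every law with a density is non-lattice, as is the uniform law on a sphere in dimension $d\ge2$.

**Theorem 2** (Co-occurrence determines word vectors). *Suppose two regular models on the same vocabulary, with vectors $x_i\in\mathbb R^d$ and $\tilde x_i\in\mathbb R^{\tilde d}$, have the same matrix $C$. Then $d=\tilde d$, and $\tilde x_i=Ax_i+b$ for all $i$, for some invertible matrix $A$ and vector $b$.*

The proof (Section S1) extends the correspondence $x_i\mapsto\tilde x_i$ to a holomorphic isometry between two Kähler metrics on $\mathbb C^d$. It then shows that the translation groups of the two models coincide. The metric is the standard one associated with a convex potential [12], and passing between a kernel and its metric goes back to Calabi [13].

The topic may also move between consecutive words, at any speed.

**Corollary 3** (Moving topics). *Consider two regular models whose topics are stationary reversible Markov chains with injective transition operators on $L^2$. Suppose $(X_1,X_{1+k})$ has the same law in both for every $k\ge1$. Then the conclusion of Theorem 2 holds.*

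*Suppose further that each chain is a diffusion observed at integer times, with a generator $a(\Delta+\nabla\log w\cdot\nabla)$ for some $a>0$ and smooth positive density $w$. Then $A$ is a multiple of an orthogonal matrix, so all distances $|x_i-x_j|$ are determined up to one scale factor.*

### 3.2 The role of each assumption

Given the vectors and weights, any $\nu$ with $\int Z^2d\nu<\infty$ defines a model through $\mu\propto Z^2\nu$. An identity $L(x+x')=a(x)a(x')\tilde L(u(x)+u(x'))$ then gives two models with the same $C$, by taking $\tilde x_i=u(x_i)$ and $\tilde\alpha_i\propto\alpha_ia(x_i)$. In the first two examples the $x_i$ are dense in $[1,2]$. The measures in them belong to the quadratic variance families of [14].

**Lattice topics:** Let $\nu$ be standard Gaussian and $\tilde\nu=\sum_{k\ge0}\delta_k/k!$. Then $\tilde L(s)=\exp(e^s)$, and the identity holds with $u(x)=\log x$ and $a(x)=e^{x^2/2}$. Without condition 2, even an exactly bilinear PMI does not determine the vectors.

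**Exponential tails:** Let $\nu=\tilde\nu$ be Lebesgue measure on $(-\infty,0)$. Then $L(s)=1/s$, and the identity holds with $u(x)=a(x)=1/x$. Both topic laws have densities and exponential tails. Thus "every $r$" in condition 3 cannot be weakened to "some $r>0$".

**Finite vocabularies:** Suppose there are $n>d+1$ words, the sums $x_i+x_j$ for $i\le j$ are distinct, and $\mu$ is uniform on a ball. The functions $e^{\langle x_i+x_j,\theta\rangle}$ are linearly independent. After any small perturbation of the vectors, a small change in the density of $\nu$ therefore restores every entry of $C$. In this case only approximate recovery is possible.

### 3.3 Inconsistency of spectral embedding

The SVD method analyzed in [1] centers the rows and columns of the PMI matrix and keeps its leading eigenvectors.

**Proposition 4.** *Take a regular model with compactly supported $\mu$. Doubly center its PMI kernel with respect to any positive probability weights on the vocabulary. No finite linear combination of eigenfunctions with nonzero eigenvalues is a nonconstant affine function of $x_i$.*

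*Proof.* By (1) and the eigenvalue equation, such a combination is a constant plus $f(x_i)$, where $f(x)=\sum_j\lambda_j\Phi(x+x_j)$, $\sum_j|\lambda_j|<\infty$ and $\sum_j\lambda_j=0$. Compact support makes $\Phi$ Lipschitz, so $f$ is bounded on $\mathbb R^d$. It is also real analytic. If it is affine on the word vectors, it is affine everywhere, and hence constant. ∎

## 4 Metric recovery from a finite corpus

A constant vector field $v$ satisfies $\langle v,\nabla_x-\nabla_{x'}\rangle\Phi(x+x')=0$. This equation is linear in $v$ and can be written in any coordinates. The next theorem says that constant fields are its only solutions, even after allowing for row and column terms. Solving it in curved coordinates therefore reveals the straight ones. Write $N(s)=(\nabla\Phi(s),1)\in\mathbb R^{d+1}$.

**Theorem 5** (Linear rigidity). *Let $\nu$ be a nonzero finite measure with compact support that gives no mass to any hyperplane. Let $\Omega\subset\mathbb R^d$ have nonempty interior. If $F:\Omega\to\mathbb R^{d+1}$ satisfies*
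$$\langle F(x)-F(x'),N(x+x')\rangle=0\qquad\text{for all }x,x'\in\Omega,\tag{2}$$
*then $F$ is constant.*

Now take $n$ words and a text of even length $m$. The topics $\theta_1,\dots,\theta_m$ are an arbitrary fixed sequence, so random topics are covered by conditioning. Let $\mu$ be their empirical law and $\alpha_{\min}=\min_i\alpha_i$.

For a lag $k\le m/4$, let $I_k$ be the set of $t\le m-k$ with $\lceil t/k\rceil$ odd. The pairs $(t,t+k)$ with $t\in I_k$ are disjoint, and there are at least $m/4$ of them. Put
$$\Sigma_k=\frac1{|I_k|}\sum_{t\in I_k}(\theta_{t+k}-\theta_t)(\theta_{t+k}-\theta_t)^\top.$$
We use three conditions.

- **(V)** The vectors lie in a compact convex set $\Omega\subset\{|x|\le B\}$ that contains a ball of radius $1/B$. Every ball of radius $\delta$ centered in $\Omega$ contains words of total weight at least $\delta^d/B$.
- **(T)** All $|\theta_t|\le B$. For $r\ge r_0$, every slab of width $r$ has $\mu$-mass at most $Br^{1/B}$.
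- **(S)** $\sqrt{\log n/(m\alpha_{\min})}+\operatorname{tr}\Sigma_1\le\varepsilon$.

**Theorem 6** (Recovery from text). *Fix $d\ge1$ and $\eta\in(0,1/2)$. For every sufficiently small $\kappa>0$ and every $B\ge2$ there are $r_0,\varepsilon_0,C>0$ with the following property. Suppose (V), (T) and (S) hold with $\varepsilon\le\varepsilon_0$ and $\delta=\varepsilon^\kappa$. Given the text, $d,\kappa,\varepsilon$ and a lag $k\le m/4$, the algorithm below runs in time polynomial in $n$ and $m$. With probability at least $1-1/n$, there is an invertible affine map $A$ for which its output satisfies*
$$\max_i|A(\hat x_i)-x_i|\le C\varepsilon^{1-\eta},$$
$$\max_{i,j}\left|(\hat x_i-\hat x_j)^\top\hat\Sigma(\hat x_i-\hat x_j)-(x_i-x_j)^\top\Sigma_k(x_i-x_j)\right|\le C\varepsilon^{1-\eta}.$$

In the algorithm, to *fit* means to minimize the largest absolute residual over polynomials of degree at most $D=\lfloor\delta^{-1/3}\rfloor$. This is a linear program.

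**(1) Denoising:** Estimate the co-occurrence matrices $\hat C$ at lag 1 and $\hat C^{(k)}$ at lag $k$ by the spectral procedure of Lemma S3.2. Remove the frequencies by forming
$$\hat H_{ij}=\log\frac{\hat C_{ij}\hat C_{11}}{\hat C_{i1}\hat C_{1j}}.$$

**(2) Curved coordinates:** For landmark words $j_1,\dots,j_d$, let $\hat\xi_i=(\hat H_{ij_1},\dots,\hat H_{ij_d})$. Choose the landmarks to minimize
$$\max_{i,i',j}\frac{|\hat H_{ij}-\hat H_{i'j}|}{|\hat\xi_i-\hat\xi_{i'}|+\delta}.$$
Fit $\hat H_{ij}$ as a function of $(\hat\xi_i,\hat\xi_j)$. Let $\hat g_{ij}$ be the gradient of the fit in its first argument at that point.

**(3) Straight directions:** For each standard basis vector $e_l$, solve the linear program
$$\min_{v_i\in\mathbb R^d,\ c_i\in\mathbb R}\ \max_{i,j}\left|\langle v_i,\hat g_{ij}\rangle+c_i-\langle v_j,\hat g_{ji}\rangle-c_j\right|\quad\text{subject to }v_1=e_l,\ c_1=0.$$
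Collect the $d$ solutions at word $i$ as the columns of a matrix $V_i$.

**(4) Integration:** Fit a polynomial map $q$ so that its Jacobian at $\hat\xi_i$ matches $V_i^{-1}$. Output $\hat x_i=q(\hat\xi_i)-q(\hat\xi_1)$.

**(5) The metric:** Fit a polynomial $\hat W$ to $\hat C^{(k)}_{ij}/\hat C_{ij}$ as a function of $(\hat x_i,\hat x_j)$. With $\partial=\nabla_x-\nabla_{x'}$, output $\hat\Sigma=\sum_{ij}\hat C_{ij}\,\partial\partial^\top\hat W(\hat x_i,\hat x_j)$.

**Optimality of the exponent:** Moving word $i$ by a vector $h$ with $|h|\le1$ changes its logit by $a=\langle h,\theta_t\rangle$. The Kullback–Leibler divergence at time $t$ is
$$\log(1+p_i(e^a-1))-p_ia\le C\alpha_i|h|^2.$$
So no method locates word $i$ more accurately than order $(m\alpha_i)^{-1/2}$, even given all topics and all other vectors.

**Zipf frequencies:** Suppose the $x_i$ are independent with density bounded below on $\Omega$, and $\alpha_i\propto1/i$. Ranks above $\sqrt n$ carry a constant share of the weight. A Chernoff bound on each dyadic range of these ranks gives (V) with high probability when $\delta\ge n^{-1/(3d)}$. Thus for $m$ polynomial in $n$, under (T) and $\operatorname{tr}\Sigma_1\to0$, all vectors are consistently recovered once $m/(n\log^2n)\to\infty$. Almost all word pairs may never have been seen together.

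**Euclidean distances:** If $\|\Sigma_k/s-I\|\le\zeta$ for some $s>0$, the theorem recovers squared Euclidean distances, up to the scale $s$, with error $C(\zeta+\varepsilon^{1-\eta}/s)$. One example is Brownian motion on the unit sphere, observed at spacing $\tau\to0$ with $m\tau\to\infty$. For $k=\lceil1/\tau\rceil$, rotational symmetry gives a constant $s$ and $\zeta\to0$ in probability.

## 5 Discussion

In a regular topic model, pair statistics contain the linear structure of the semantic space whether or not PMI has low rank. For bounded topics, factorization distorts that structure, and under the conditions of Theorem 6 a linear problem recovers it.

The finite-corpus result has limits. The dimension is fixed, the vocabulary must be dense, and the constants come from a compactness argument. We have not tested the algorithm on text. It also needs bounded topics, although Theorem 2 does not. For standard Gaussian $\nu$ on the line, $F(x)=(x,-x^2)$ solves (2), so stable recovery for unbounded topics needs a further idea or assumption.

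## References

[1] T. Hashimoto, D. Alvarez-Melis, T. Jaakkola. Word, graph and manifold embedding from Markov processes. arXiv:1509.05808, 2015.

[2] S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. *TACL*, 2016.

[3] O. Levy, Y. Goldberg. Neural word embedding as implicit matrix factorization. *NIPS*, 2014.

[4] D. Karkada, D. Korchinski, A. Nava, M. Wyart, Y. Bahri. Symmetry in language statistics shapes the geometry of model representations. arXiv:2602.15029.

[5] S. Wang. Learning representations through token prediction: geometry, approximation, and downstream guarantees. arXiv:2608.30072.

[6] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

[7] Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

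[8] The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

[9] S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. *FOCS*, 2012.

[10] G. Roeder, L. Metz, D. Kingma. On linear identifiability of learned representations. *ICML*, 2021.

[11] G. Rasch. *Probabilistic Models for Some Intelligence and Attainment Tests*. 1960.

[12] H. Shima. *The Geometry of Hessian Structures*. World Scientific, 2007.

[13] E. Calabi. Isometric imbedding of complex manifolds. *Ann. of Math.*, 1953.

[14] C. Morris. Natural exponential families with quadratic variance functions. *Ann. Statist.*, 1982.

[15] R. Palais. A global formulation of the Lie theory of transformation groups. *Mem. AMS* 22, 1957.

[16] G. Hochschild. *The Structure of Lie Groups*. Holden-Day, 1965.

[17] P. Koosis. *The Logarithmic Integral I*. Cambridge, 1988.

[18] D. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory*, 1974.

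[19] T. Bagby, L. Bos, N. Levenberg. Multivariate simultaneous approximation. *Constr. Approx.*, 2002.

[20] C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. *NIPS*, 2000.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Supplement

On complex vectors, $\langle\cdot,\cdot\rangle$ denotes the bilinear pairing.

## S1 Identifiability of word vectors

**Lemma S1.1** (Holomorphic extension). *Under the hypotheses of Theorem 2, $d=\tilde d$. There are a biholomorphism $u$ of $\mathbb C^d$ with $u(\mathbb R^d)=\mathbb R^d$ and $u(x_i)=\tilde x_i$, and an entire function $\beta$, such that*
$$\Phi(z+\bar z)=2\operatorname{Re}\beta(z)+\tilde\Phi\big(u(z)+\overline{u(z)}\big).\tag{3}$$

*Proof.* Bounded word vectors give $Z^{-2}\le e^{C|\theta|}$, so $\nu$ has all exponential moments. Hence $e_z(\theta)=e^{\langle z,\theta\rangle}$ is an entire $L^2(\nu)$-valued function of $z$. The $e_{x_i}$ span a dense subspace: if $g$ is orthogonal to all of them, the Laplace transform of $g\nu$ vanishes on an open set, so $g=0$.

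Put $a_i=\tilde\alpha_i/\alpha_i$. Equality of co-occurrences says that $e_{x_i}\mapsto a_ie_{\tilde x_i}$ preserves inner products. It therefore extends to a linear isometry $U:L^2(\nu)\to L^2(\tilde\nu)$. The function $f_z=Ue_z$ is entire and is never the zero vector. Its Taylor series converges absolutely in norm on every polydisc. So there is a set $\Theta$ of full $\tilde\nu$-measure such that, for $\theta\in\Theta$, the function $z\mapsto f_z(\theta)$ is entire and
$$f_{x_i}(\theta)=a_ie^{\langle\tilde x_i,\theta\rangle}\quad\text{for all }i.$$

A non-lattice measure is not carried by a hyperplane. Choose affinely independent $\theta^0,\dots,\theta^{\tilde d}\in\Theta$, with barycentric coordinates $\lambda_l(\theta)$. Choose a real ball $O$, centered at a word, in which the words are dense and all $f_x(\theta^l)$ are positive. For $\theta\in\Theta$,
$$f_z(\theta)=\exp\sum_l\lambda_l(\theta)\log f_z(\theta^l)\tag{4}$$
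holds at the words in $O$, and therefore on a complex neighborhood of $O$.

Fix $z_0\in\mathbb C^d$ and restrict to a complex line through $z_0$ and the center of $O$. The logarithmic derivative of (4) extends to an identity of meromorphic functions on the whole line. Taking residues at $z_0$ gives
$$\operatorname{ord}_{z_0}f(\theta)=\sum_l\lambda_l(\theta)\operatorname{ord}_{z_0}f(\theta^l).$$
The right side is affine in $\theta$ and the left side is an integer, so both are constant. The constant is zero because $f_{z_0}\neq0$.

Thus the $f_z(\theta^l)$ have no zeros, and their logarithms extend to entire functions that are real on $\mathbb R^d$. By (4),
$$f_z(\theta)=e^{\beta(z)+\langle u(z),\theta\rangle}$$
with $\beta$ and $u$ entire and real on $\mathbb R^d$, and $u(x_i)=\tilde x_i$. The equality $\|e_z\|^2=\|f_z\|^2$ is (3).

Exchanging the models gives an entire $\tilde u$, real on real points, with $\tilde u(\tilde x_i)=x_i$. Both compositions are the identity on the word vectors, and hence everywhere. ∎

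We use three standard facts, in addition to the Levi decomposition and Lie's theorem.

- **(F1)** A Killing field on a connected Riemannian manifold is determined by its value and covariant derivative at a point $p$. Isometries fixing $p$ act orthogonally on these data. So Killing fields form a finite-dimensional algebra, and $\operatorname{ad}X$ is skew-symmetric for a suitable inner product whenever $X(p)=0$.
- **(F2)** A finite-dimensional Lie algebra of vector fields generated by complete fields integrates to an action of a connected Lie group. In particular all its fields are complete [15].
- **(F3)** If a connected Lie group acts transitively on a contractible manifold, each compact subgroup fixes a point. Indeed, the inclusion of a stabilizer is a homotopy equivalence, so the stabilizer contains a maximal compact subgroup, and all of these are conjugate [16].

*Proof of Theorem 2.* The Hessian of $\Phi$ on $\mathbb R^d$ is a nondegenerate covariance matrix. Hence $\Phi(z+\bar z)$ is the potential of a Kähler metric on $\mathbb C^d$. By (3), $u$ is an isometry onto the corresponding metric for $\tilde\Phi$.

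Identify a holomorphic vector field with an entire map $v$, with flow $\dot z=v(z)$. Imaginary translations in either coordinate system are isometries. So
$$\mathfrak a=\{\mathrm ib:b\in\mathbb R^d\},\qquad\tilde{\mathfrak a}=\{\mathrm i\,u'(z)^{-1}b:b\in\mathbb R^d\}$$
consist of Killing fields, where $u'$ is the Jacobian. They generate a real Lie algebra $\mathfrak g$, which is finite-dimensional by (F1).

The algebra $\mathfrak h=\mathfrak g+\mathrm i\mathfrak g$ is generated by all complex translations in the two coordinate systems. By (F2) it integrates to a transitive action on $\mathbb C^d$. It is closed under $v\mapsto v^*$, where $v^*(z)=\overline{v(\bar z)}$.

**Step 1: elements of $\mathfrak a$ and $\tilde{\mathfrak a}$ are ad-nilpotent on $\mathfrak g$.** By symmetry it suffices to treat $\mathfrak a$. Let $\mathcal P$ be the complex span of the pairs $(v,v^*)$ with $v\in\mathfrak g$. Every $(v_1,v_2)\in\mathcal P$ satisfies
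$$\partial_{z_j}\partial_{z'_l}\langle v_1(z)+v_2(z'),\nabla\Phi(z+z')\rangle=0\quad\text{for all }j,l\tag{5}$$
near $(0,0)$. For a pair $(v,v^*)$ and $z'=\bar z$ this is the Killing equation. The general case follows by analytic continuation and linearity.

Up to a factor $\mathrm i$, the algebra $\mathfrak a$ acts on $\mathcal P$ by the commuting operators $(v_1,v_2)\mapsto(\partial_jv_1,-\partial_jv_2)$. If they are not all nilpotent, they have a joint eigenvector
$$\big(e^{\langle\gamma,z\rangle}b_1,\ e^{-\langle\gamma,z'\rangle}b_2\big)\ne0,\qquad\gamma\in\mathbb C^d\setminus\{0\}.$$
Both components lie in $\mathfrak h$. Consider $V=e^{\langle\gamma,z\rangle}b_1$. Along its flow, $e^{-\langle\gamma,z\rangle}$ has constant derivative $-\langle\gamma,b_1\rangle$. This function never vanishes and the flow exists for all complex times, so $\langle\gamma,b_1\rangle=0$.

Put $\lambda=\langle\bar\gamma,b_1\rangle$ and $\varphi(z)=\langle\gamma,z\rangle$. Regarding fields as derivations and using $V\varphi=0$,
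$$\big((\operatorname{ad}V)^jV^*\big)\varphi=V^j(V^*\varphi)=\bar\lambda\lambda^je^{\langle\bar\gamma+j\gamma,z\rangle}.$$
Finite dimensionality forces $\lambda=0$. The same two arguments apply to $b_2$. So $b_1$, $b_2$ and their conjugates all lie in $\ker\varphi$.

Let $\xi=e^{\langle\gamma,z\rangle}b_1+e^{-\langle\gamma,z'\rangle}b_2$. Take $\omega\in\ker\varphi$ and $a$ with $\varphi(a)=1$. Apply (5) in the directions $(a,\omega)$ and $(\omega,a)$ and subtract. The third derivatives of $\Phi$ cancel, leaving
$$\xi^\top\nabla^2\Phi(z+z')\,\omega=0.$$
For real $z,z'$ near zero, choose $\omega=\bar\xi$. Positive definiteness gives $\xi=0$ for all such $z,z'$. Hence $b_1=b_2=0$, a contradiction.

**Step 2: $\mathfrak g$ is solvable.** Let $\mathfrak s$ be a Levi factor of $\mathfrak g$. Then $\mathfrak s+\mathrm i\mathfrak s$ is a complex semisimple subalgebra of $\mathfrak h$. A compact real form $\mathfrak k$ of it generates a compact group, which fixes a point $p$ by (F3). Since $\mathfrak s\subset\mathfrak k+\mathrm i\mathfrak k$, every field in $\mathfrak s$ vanishes at $p$.

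By (F1), $\mathfrak s$ has no nonzero ad-nilpotent element. Step 1 then shows that $\mathfrak a$ and $\tilde{\mathfrak a}$ map to zero in $\mathfrak g/\operatorname{rad}\mathfrak g\cong\mathfrak s$. They generate $\mathfrak g$, so $\mathfrak s=0$.

**Step 3: $u$ is affine.** By Lie's theorem, the ad-nilpotent elements of a solvable algebra form a linear subspace. For $b\in\mathbb R^d$, the field
$$X(z)=\mathrm i\,u'(z)^{-1}b-\mathrm i\,u'(0)^{-1}b$$
lies in $\tilde{\mathfrak a}+\mathfrak a$, because $u'(0)$ is real. So $\operatorname{ad}X$ is nilpotent on $\mathfrak g$. It is also skew-symmetric, since $X(0)=0$, and is therefore zero. Thus $X$ commutes with translations, so it is constant and equal to $X(0)=0$. Hence $u'$ is constant. ∎

*Proof of Corollary 3.* The lag-$k$ probabilities are $\langle p_i,P^kp_j\rangle_{L^2(\mu)}$, where $P$ is an injective self-adjoint contraction. By the spectral theorem, $I-(I-P^2)^r\to I$ strongly as $r\to\infty$. These polynomials in $P$ have no constant term. So the lags $k\ge1$ determine $C$, and Theorem 2 applies.

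For the second claim, replace $\tilde\theta$ by $A^\top\tilde\theta$. The second model now has word vectors $x_i$ and diffusion matrix $\tilde aA^\top A$. By (1), $E=\Phi-\tilde\Phi$ satisfies $2E(x_i+x_j)=E(2x_i)+E(2x_j)$. Density and analyticity make $E$ affine. Hence $\log(\tilde\alpha_i/\alpha_i)=E(2x_i)/2$ is affine in $x_i$, and after translating $\tilde\theta$ the two emission laws agree.

The lag-one probabilities now give, on an open set, the Laplace transform of the law of $(\theta_1,\theta_2)$ weighted by $1/(Z(\theta_1)Z(\theta_2))$. The two models thus have the same $P$ and the same generator $\log P$. Comparing second-order coefficients gives $aI=\tilde aA^\top A$. ∎

## S2 Linear rigidity

*Proof of Theorem 5.* Let $\Lambda=(\nabla L,L)$. It is entire and equals $LN$ on $\mathbb R^d$. For $b\in\mathbb C^{d+1}\setminus\{0\}$, the function $\langle b,\Lambda\rangle$ is the Laplace transform of
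$$\nu_b(d\theta)=\langle b,(\theta,1)\rangle\,\nu(d\theta).$$
Since hyperplanes are null, $\nu_b$ has the same support as $\nu$. In particular, for each $z\in\mathbb C^d$ the vectors $\Lambda(z+x')$ with $x'\in\Omega$ span $\mathbb C^{d+1}$.

**Step 1: $F$ is entire.** Given $z_0$, choose $x'_0,\dots,x'_d\in\Omega$ such that the $\Lambda(z_0+x'_l)$ form a basis. Solve (2) at these points by Cramer's rule. This gives a meromorphic map on $\mathbb C^d$ that is holomorphic near $z_0$ and equals $F$ on $\Omega$ wherever the determinant is nonzero. The maps obtained from different $z_0$ agree on a real open set, so they coincide. Thus $F$ has an entire extension, and (2), with $\Lambda$ in place of $N$, holds on $\mathbb C^d\times\mathbb C^d$.

**Step 2: $F$ is a polynomial.** Let $\mathcal W$ be the space of pairs of entire maps with
$$\langle F_1(z)-F_2(z'),\Lambda(z+z')\rangle\equiv0.$$
A pair is determined by the values of $F_2$ at $d+1$ points chosen as above, so $\mathcal W$ is finite-dimensional. It is preserved by the commuting operators $(F_1,F_2)\mapsto(\partial_jF_1,-\partial_jF_2)$. A joint eigenvector with eigenvalue $\gamma$ gives nonzero $b_1,b_2$ with
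$$e^{\langle\gamma,s\rangle}\langle b_1,\Lambda(s)\rangle=\langle b_2,\Lambda(s)\rangle.$$

Suppose $\operatorname{Im}\gamma\ne0$. Choose a real $\omega$ with $\langle\operatorname{Im}\gamma,\omega\rangle>0$ and $\langle b_2,\Lambda(\omega)\rangle\ne0$. Then $f(t)=\langle b_2,\Lambda(\mathrm it\omega)\rangle$ is a nonzero entire function of exponential type that is bounded on $\mathbb R$. Such a function satisfies $\int\log|f(t)|(1+t^2)^{-1}dt>-\infty$ [17]. But the identity gives $|f(t)|\le Ce^{-ct}$ for $t>0$, a contradiction.

So $\gamma$ is real, and $\nu_{b_2}$ is the translate of $\nu_{b_1}$ by $\gamma$. They have the same compact support, so $\gamma=0$. All the operators are therefore nilpotent, and $F$ is a polynomial.

**Step 3: $F$ is constant.** Suppose its degree is $r\ge1$, with top homogeneous part $F^{\rm top}$. Put $z'=s-z$ and compare terms of degree $r$ in $z$. This gives $(1-(-1)^r)\langle F^{\rm top}(z),\Lambda(s)\rangle=0$ for all $s$, so $r$ is even. After $r-2$ suitable derivatives, we may assume that $F$ solves (2) on $\mathbb R^d$ and has degree exactly two.

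Differentiate (2) in a direction $a\in\mathbb R^d$ at $x=x'=s/2$. We obtain
$$\langle M_as+b_a,\nabla\Phi(s)\rangle+\langle\ell_a,s\rangle+c_a=0,$$
where $(M_as,\langle\ell_a,s\rangle)$ is half the second derivative of $F$ in the directions $a,s$. In particular $M_as=M_sa$.

Integrate this identity along the flow $\dot s=M_as+b_a$ from $s=R\omega$, divide by $R$, and let $R\to\infty$. The function $\Phi$ is Lipschitz and $\Phi(R\omega)/R\to h(\omega)$, the support function of $\operatorname{supp}\nu$. Hence
$$h(e^{tM_a}\omega)=h(\omega)-\int_0^t\langle\ell_a,e^{t'M_a}\omega\rangle\,dt'.\tag{6}$$
Adding (6) for $\omega$ and $-\omega$ shows that $e^{tM_a}$ preserves the norm $h(\omega)+h(-\omega)$.

The linear isometries of a norm form a compact group, so all $M_a$ are skew-symmetric for a common inner product $(\cdot,\cdot)$. The trilinear form $(M_as,s')$ is then symmetric in $(a,s)$ and antisymmetric in $(s,s')$, which forces it to vanish. So every $M_a=0$, and (6) gives $\ell_a=0$. This contradicts $\deg F=2$. ∎

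From here on we work in the setting of Theorem 6. Constants $c,C$ depend only on $d,B,\kappa$, and $r_0,\varepsilon_0$ are small. We have $e^{-B^2}\le Z\le e^{B^2}$ on $\{|\theta|\le B\}$, so $\nu$ is comparable to $\mu$. By (T), slabs of a small constant width have $\mu$-mass at most $1/2$. Hence
$$cI\preceq\nabla^2\Phi(s)\preceq CI\qquad(|s|\le4B),\tag{7}$$
and the derivatives of $\Phi$ of each fixed order are bounded there.

**Lemma S2.1** (Stable rigidity). *For all $F_1,\dots,F_n\in\mathbb R^{d+1}$,*
$$\max_i|F_i-F_1|\le C\max_{i,j}|\langle F_i-F_j,N(x_i+x_j)\rangle|.$$

*Proof.* Otherwise there is a sequence of models with $r_0,\delta\to0$, and vectors with $F_1=0$ and $\max_i|F_i|=1$, whose residuals tend to zero. Pass to a subsequence along which $\nu$ converges weakly and $\Omega$ converges in Hausdorff distance. The limit measure is nonzero, has compact support and gives no mass to hyperplanes. The limit set has interior. The functions $N$ converge locally uniformly. Use the same symbols for the limits.

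By (7), the vertices $z_0,\dots,z_d$ of a small regular simplex in $\Omega$ make $N(x+z_0),\dots,N(x+z_d)$ a basis for every $|x|\le B$. Choose words converging to these vertices. Along a further subsequence, their values of $F$ converge to some $F^0,\dots,F^d$. Let $\Psi(x)$ be the continuous solution of
$$\langle\Psi(x)-F^l,N(x+z_l)\rangle=0,\qquad l=0,\dots,d.$$
The residuals against the chosen words show that $\max_i|F_i-\Psi(x_i)|\to0$. Since the words become dense, $\Psi$ satisfies (2) on $\Omega$. It is constant by Theorem 5, which contradicts $F_1=0$ and $\max_i|F_i|=1$. ∎

## S3 Polynomial fitting and denoising

Write $a\lesssim b$ for $a\le CD^{C_d}b$, where the exponent $C_d$ depends only on $d$. The proof uses a bounded number of such estimates. For $\kappa$ small in terms of $d$ and $\eta$, every quantity shown to be $\lesssim\varepsilon$ is thus at most $C\varepsilon^{1-\eta}$, and is $o(\delta)$. Note also that $D^2\delta=o(1)$.

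Let $U$ be the image of $\Omega$ or $\Omega\times\Omega$ under a diffeomorphism of a $c$-neighborhood. Assume the derivatives of each fixed order of the map and of its inverse are bounded by constants. Call $f$ *uniformly smooth* if it has such bounds on a $c$-neighborhood of $U$. Let $U^+$ be the $C\delta$-neighborhood of $U$, and let $S\subset U^+$ be a finite set that comes within $C\delta$ of each point of $U$.

**Lemma S3.1** (Polynomial fitting). *For polynomials of degree at most $D$:*

1. *Every $q$ satisfies $\|q\|_{C^2(U^+)}\lesssim\max_S|q|$.*
2. *Every uniformly smooth $f$ has an approximant $q_0$ with $\|f-q_0\|_{C^2(U^+)}\le C\varepsilon$.*
3. *If data on $S$ differ from such an $f$ by $\lesssim\varepsilon$, their fit $q$ satisfies $\|q-f\|_{C^2(U^+)}\lesssim\varepsilon$.*

*Proof.* Each point of $U$ is the vertex of a cone in $U$ of fixed height and angle. Markov's inequality on a convex body states that $\|\nabla q\|_\infty\le4D^2\|q\|_\infty/\text{width}$ [18]. It gives $\sup_U|\nabla q|\le CD^2\sup_U|q|$. Iterating this in Taylor's formula gives $\sup_{U^+}|q|\le e^{CD^2\delta}\sup_U|q|$, and likewise for the derivatives of $q$. Finally,
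$$\sup_U|q|\le\max_S|q|+CD^2\delta\sup_U|q|.$$
This proves 1.

For 2, extend $f$ to a cube using a smooth cutoff. Jackson's theorem for simultaneous approximation [19] gives $C^2$ error at most $C_rD^{-r}$ for every fixed $r$. Take $r\ge3/\kappa$.

For 3, the residual of $q$ is at most that of $q_0$. Apply 1 to $q-q_0$. ∎

Let $C^{(k)}$ be the symmetrized law of $(X_t,X_{t+k})$, averaged over $t\in I_k$. Then $C^{(k)}_{ij}=\alpha_i\alpha_jL_k(x_i,x_j)$, where
$$L_k(x,x')=\frac1{|I_k|}\sum_{t\in I_k}\frac{e^{\langle x,\theta_t\rangle+\langle x',\theta_{t+k}\rangle}+e^{\langle x',\theta_t\rangle+\langle x,\theta_{t+k}\rangle}}{2Z(\theta_t)Z(\theta_{t+k})}.\tag{8}$$
This function is uniformly smooth and bounded below near $\Omega\times\Omega$.

**Lemma S3.2** (Entrywise denoising). *One can compute in polynomial time a matrix $\hat C^{(k)}$ such that, with probability at least $1-n^{-2}$,*
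$$\max_{i,j}\big|\hat C^{(k)}_{ij}/C^{(k)}_{ij}-1\big|\lesssim\varepsilon.$$

*Proof.* We use a truncated Nyström estimate [20] and take medians. The marginals $\pi_i=\sum_jC^{(k)}_{ij}$ are comparable to $\alpha_i$. The matrix $R_{ij}=C^{(k)}_{ij}/(\pi_i\pi_j)$ is a uniformly smooth function of $(x_i,x_j)$ and is bounded below. Condition (V) with small $\delta$ forces $n$ to be large. Each concentration bound below is taken with failure probability $O(n^{-3})$.

**Splitting.** Put $K=\lceil40\log n\rceil$. Independently assign each pair to one of two large groups, with probability $1/3$ each, or to one of $K$ small groups, with probability $1/(3K)$ each. By Bernstein's inequality, all group sizes are comparable to their means. Also, the average symmetrized pair law in each group equals $C^{(k)}$ up to entrywise relative error $C\sqrt{K\log n/m}\le C\varepsilon$. Condition on such an assignment. The pairs remain independent.

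Let $\hat\pi$ be the empirical word frequencies in the first large group. By Chernoff's bound, $\hat\pi_i=\pi_i(1+O(\varepsilon))$ for all $i$. Condition on this group and work in $L^2(\hat\pi)$. For each other group, form the kernel whose $(i,j)$ entry is the symmetrized empirical pair frequency divided by $\hat\pi_i\hat\pi_j$. Its mean is $R+O(\varepsilon)$ entrywise.

**A subspace.** Let $G$ be the integral operator given by the second large group. It is a sum of independent self-adjoint terms of norm at most $C/(m\alpha_{\min})$. The sum of their expected squares has norm at most $Cn/m\le C/(m\alpha_{\min})$. The matrix Bernstein inequality [21] gives $\|G-R\|\le C\varepsilon$.

Let $\Pi$ project onto the eigenspaces of $G$ with eigenvalues of modulus at least $D\varepsilon$, and put $G_0=\Pi G$. By Lemma S3.1, $R$ is within $C\varepsilon$ of a kernel of rank at most $(D+1)^d$. Hence
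$$\operatorname{rank}\Pi\le(D+1)^d,\qquad\|G_0-R\|\lesssim\varepsilon,\qquad\|G_0^+\|\le1/\varepsilon,$$
where $G_0^+$ is the pseudoinverse. Condition on this group as well.

**Reproducing the rows.** By Markov's inequality, a polynomial $q$ of degree at most $D$ keeps at least half its maximum modulus on $\Omega$ within distance $\delta$ of a maximizer. Condition (V) then gives
$$\sup_\Omega|q|\le C\delta^{-d/2}\|q\|_{L^2(\hat\pi)}.$$
So evaluation at $x_i$ is represented on these polynomials by a vector $w_i$ with $\|w_i\|\lesssim1$. Polynomial approximation of $R$ yields
$$\|R_{i\cdot}-Rw_i\|\lesssim\varepsilon,\qquad|R_{ij}-\langle w_i,Rw_j\rangle|\lesssim\varepsilon.$$

**The estimate.** Let $a_i$ be row $i$ of the kernel from one small group. The functions $\mathbf 1_j/\sqrt{\hat\pi_j}$ form an orthonormal basis, so independence gives
$$\mathbb E\|\Pi(a_i-\mathbb Ea_i)\|^2\le\frac{CK}{m\hat\pi_i}\sum_j\frac{\|\Pi\mathbf 1_j\|^2}{\hat\pi_j}=\frac{CK\operatorname{rank}\Pi}{m\hat\pi_i}\lesssim\varepsilon^2.$$
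Thus $\Pi a_i=G_0w_i+y_i$, where $y_i$ lies in the range of $\Pi$ and $\|y_i\|\lesssim\varepsilon$ with probability at least $7/8$. When this holds for both $i$ and $j$,
$$\langle a_i,G_0^+a_j\rangle=\langle w_i,G_0w_j\rangle+\langle y_i,w_j\rangle+\langle w_i,y_j\rangle+\langle y_i,G_0^+y_j\rangle$$
differs from $R_{ij}$ by $\lesssim\varepsilon$. This event has probability at least $3/4$, so the median over the $K$ groups fails with probability at most $e^{-K/8}\le n^{-5}$. Define $\hat C^{(k)}_{ij}$ as this median times $\hat\pi_i\hat\pi_j$, and take a union bound. ∎

## S4 Consistency of the algorithm

*Proof of Theorem 6.* Work on the event that Lemma S3.2 holds at lags 1 and $k$. The rest of the argument is deterministic.

**(1) Denoising.** Write $\Delta p_i=p_i(\theta_{t+1})-p_i(\theta_t)$. Then $C_{ij}-C^{(1)}_{ij}$ is the average of $\Delta p_i\Delta p_j/2$ over $t\in I_1$. Since $|\Delta p_i|\le C\alpha_i|\theta_{t+1}-\theta_t|$, condition (S) gives $C^{(1)}_{ij}=C_{ij}(1+O(\varepsilon))$. Hence $|\hat H_{ij}-H(x_i,x_j)|\lesssim\varepsilon$, where
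$$H(x,x')=\Phi(x+x')-\Phi(x+x_1)-\Phi(x_1+x')+\Phi(2x_1).$$

**(2) Curved coordinates.** First,
$$c|x_i-x_{i'}|\le\max_j|H(x_i,x_j)-H(x_{i'},x_j)|\le C|x_i-x_{i'}|.\tag{9}$$
The upper bound follows from (7). For the lower bound, the double difference of $H$ over $i,i'$ and $j,j'$ equals $(x_i-x_{i'})^\top M(x_j-x_{j'})$, where $M$ is an average of Hessians of $\Phi$. Choose $x_j-x_{j'}$ within $2\delta$ of the vector of length $1/B$ in the direction of $x_i-x_{i'}$, and use (7).

For given landmarks put $\xi(x)=(H(x,x_{j_l}))_{l\le d}$. For a small constant $a$, condition (V) provides landmarks whose differences $x_{j_l}-x_1$ are the columns of a matrix $aE$. Here $\|E\|$ and $\|E^{-1}\|$ are bounded independently of $a$. The Jacobian of $(aE^\top)^{-1}\xi$ is $\nabla^2\Phi(x+x_1)+O(a)$, so this map is strongly monotone on the convex set $\Omega$. Hence $|\xi(x)-\xi(x')|\ge c|x-x'|$, and by (9) the minimum in step (2) of the algorithm is at most $C$.

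For the landmarks actually selected, (9) and the density of the words now give
$$|x-x'|\le C\big(|\xi(x)-\xi(x')|+\delta\big)\qquad(x,x'\in\Omega).\tag{10}$$
Within $C\sqrt\delta$ of any $x\in\Omega$ there is a ball of radius $\sqrt\delta$ contained in $\Omega$. Apply (10) to the endpoints of its diameters and expand at $x$. This shows that the least singular value of the Jacobian $\xi'(x)$ is at least $c$.

Using Taylor's formula for nearby points and (10) for the others, $\xi$ is bi-Lipschitz on a fixed neighborhood of $\Omega$. Its inverse therefore has bounded derivatives of each order. So Lemma S3.1 applies to $\xi(\Omega)$ and to $\xi(\Omega)\times\xi(\Omega)$. With $J_i=\xi'(x_i)$, it gives $|\hat g_{ij}-g_{ij}|\lesssim\varepsilon$, where
$$g_{ij}=J_i^{-\top}\big(\nabla\Phi(x_i+x_j)-\nabla\Phi(x_i+x_1)\big).$$

**(3) Straight directions.** Make the change of variables
$$F_i=\big(J_i^{-1}v_i,\ c_i-\langle J_i^{-1}v_i,\nabla\Phi(x_i+x_1)\rangle\big).$$
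It is bounded with bounded inverse, and $\langle v_i,g_{ij}\rangle+c_i=\langle F_i,N(x_i+x_j)\rangle$. The constraints fix $F_1$, with $|F_1|\le C$.

The choice $F_i\equiv F_1$ has zero residual for the exact coefficients $g_{ij}$, so the value of the program is $\lesssim\varepsilon$. For a minimizer, the residual with exact coefficients is thus $\lesssim\varepsilon(1+\max_i|F_i|)$. Lemma S2.1 gives
$$\max_i|F_i-F_1|\lesssim\varepsilon\big(1+\max_i|F_i|\big),$$
and hence $\max_i|F_i-F_1|\lesssim\varepsilon$. Therefore $\|V_i-J_iJ_1^{-1}\|\lesssim\varepsilon$. In particular $V_i$ is invertible, and $\|V_i^{-1}-J_1J_i^{-1}\|\lesssim\varepsilon$.

**(4) Integration.** The uniformly smooth map $T=J_1\xi^{-1}$ has Jacobian $J_1J_i^{-1}$ at $\xi(x_i)$. Its approximant $q_0$ from Lemma S3.1 therefore has residual $\lesssim\varepsilon$ in step (4), and so does the fit $q$.

Each entry of the Jacobian of $q-q_0$ is a polynomial that is $\lesssim\varepsilon$ at all $\hat\xi_i$. By Lemma S3.1 the same bound holds on the $C\delta$-neighborhood of $\xi(\Omega)$. Integrating along the images under $\xi$ of segments in $\Omega$ gives
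$$\max_i|\hat x_i-J_1(x_i-x_1)|\lesssim\varepsilon.$$
This is the first assertion, with $A(y)=J_1^{-1}y+x_1$.

**(5) The metric.** The ratio $C^{(k)}_{ij}/C_{ij}$ is the value at $(x_i,x_j)$ of the uniformly smooth function $W(x,x')=L_k(x,x')/L(x+x')$. The operator $\partial=\nabla_x-\nabla_{x'}$ annihilates functions of $x+x'$. By (8), $\partial\partial^\top$ multiplies the term with index $t$ by $(\theta_{t+k}-\theta_t)(\theta_{t+k}-\theta_t)^\top$. Since $\sum_ip_i=1$,
$$\sum_{i,j}C_{ij}\,\partial\partial^\top W(x_i,x_j)=\sum_{i,j}\alpha_i\alpha_j\,\partial\partial^\top L_k(x_i,x_j)=\Sigma_k.$$
In the coordinates $J_1(x-x_1)$, the same expression equals $J_1^{-\top}\Sigma_kJ_1^{-1}$. Lemmas S3.1 and S3.2 give $\|\hat\Sigma-J_1^{-\top}\Sigma_kJ_1^{-1}\|\lesssim\varepsilon$. Together with the bound on $\hat x_i$, this proves the second assertion.

There are at most $n^d$ landmark choices, and (S) implies $D\le m$. Every step therefore has size polynomial in $n$ and $m$ for fixed $d$. ∎
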